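\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\title[Error of the max-plus finite element method]{A short proof of the error estimate for the max-plus finite element method in the semiconvex case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of the error estimate stated in 2004 by Akian, Gaubert and Lakhoua for the max-plus finite element method with quadratic elements and Lipschitz test functions. The assumptions are theirs: the state space is a compact interval, the data are bounded and Lipschitz in the state, the semigroup preserves $\frac1c$-semiconvexity, the value function is $\frac1c$-semiconvex and uniformly Lipschitz, and the time step is small. The proof checks that the coefficients of the exact value function nearly satisfy the discrete recursion. It uses neither residuation theory nor projectors. It yields the order $\dt+\dx/\dt$, which improves on the stated order $\sqrt{\dt}+\dx/\dt$.
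\end{abstract}
\maketitle

\section{Introduction}
Let $X=[-b,b]$ with $b>0$, let $U\subset\R^m$ be nonempty, and let $f,\ell:X\times U\to\R$ and $\phi:X\to\R$ be given. This note concerns the optimal control problem whose value at horizon $t$ is
\begin{subequations}\label{problem}
\begin{equation}
v^t(x)=S^t\phi(x)=\sup\Big\{\int_0^t\ell(x(s),u(s))\,ds+\phi(x(t))\Big\}.
\end{equation}
The supremum runs over the \emph{trajectories} issued from $x$, that is, the absolutely continuous $x(\cdot)$ and measurable $u(\cdot)$ such that, on $[0,t]$,
\begin{equation}
\dot x(s)=f(x(s),u(s)),\quad x(0)=x,\quad x(s)\in X,\quad u(s)\in U.
\end{equation}
\end{subequations}
As usual, $f$ and $\ell$ are supposed regular enough for the integrands to be measurable. The associated Hamilton-Jacobi equation is $\partial_tv=H(x,\partial_xv)$, with
\[
H(x,p)=\sup_{u\in U}\big(\ell(x,u)+p\,f(x,u)\big).
\]

The operators $S^t$ form a semigroup, because trajectories can be cut and concatenated. They also commute with maxima and with the addition of constants. This \emph{max-plus linearity}, which goes back to Maslov~\cite{maslov}, was turned into a numerical method by Fleming and McEneaney~\cite{fm}.

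Akian, Gaubert and Lakhoua~\cite{agl04} built on it a scheme of Petrov-Galerkin type, the max-plus finite element method. Their main theorem bounds its error by $K(\sqrt{\dt}+\dx/\dt)$ for small $\dt$, when the elements are quadratic and the test functions are Lipschitz. It assumes bounded Lipschitz data, a semigroup preserving $\frac1c$-semiconvexity, and a $\frac1c$-semiconvex, uniformly Lipschitz value function. The theorem is announced there without proof, with a reference to~\cite{lak03} for a variant. The same authors gave a full convergence analysis, in any dimension, in~\cite[Section~5]{agl08}, which is the work closest to ours. They treated another implementation of the method in~\cite{agl05}.

Here we prove the theorem of~\cite{agl04}, for the same scheme and under the same assumptions, with the better order $\dt+\dx/\dt$. We insert the numbers $\min_X(v^t-w_i)$, where the $w_i$ are the finite elements, in the recursion defining the scheme, and we bound the residual by two elementary lemmas. Section~\ref{s-method} describes the scheme. Section~\ref{s-error} contains the proof, which relies on none of the works cited. Section~\ref{s-comp} says what is borrowed from the earlier analysis and what is avoided.

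\section{Preliminaries on the max-plus finite element method}\label{s-method}
\subsection{Finite elements and test functions}
Fix $c>0$, $A\geq L>0$, a horizon $T>0$, a space step $\dx>0$, and a time step $\dt=T/N$, where $N$ is a positive integer. A function $v:X\to\R$ is \emph{$\frac1c$-semiconvex} when $v(x)+x^2/(2c)$ is convex. We write
\[
\scal{z}{v}=\sup_{x\in X}\big(z(x)+v(x)\big).
\]

\begin{defin}[Finite elements and test functions]\label{d-elements}
Let $\hat x_i$ be the points of $\Z\dx$ lying in $\hat X=[-b-cL,b+cL]$, and let $y_j$ be those lying in $X$. For $x\in X$, we set
\[
w_i(x)=-\frac{(x-\hat x_i)^2}{2c},\qquad z_j(x)=-A|x-y_j|.
\]
\end{defin}
Rounding towards $0$ shows that every point of $\hat X$ is within $\dx$ of some $\hat x_i$, and that every point of $X$ is within $\dx$ of some $y_j$.

\subsection{The effective method}
The function $z_j+w_i$ is continuous and strictly concave, so it has a unique maximizer $\xi_{ji}$ in $X$. The matrix denoted by $B_h^{\sim\sim}$ in~\cite{agl04} therefore has the entries
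\begin{equation}\label{e-B}
B_{ji}=\scal{z_j}{w_i}+\dt\,H\big(\xi_{ji},w_i'(\xi_{ji})\big).
\end{equation}
For a real vector $\lambda=(\lambda_i)$, put
\[
W\lambda=\max_i(w_i+\lambda_i),\qquad
F(\lambda)_i=\min_j\Big(\max_k(B_{jk}+\lambda_k)-\scal{z_j}{w_i}\Big).
\]
The \emph{effective max-plus finite element method} approximates $v^t$, at the times $t=0,\dt,\dots,T$, by the functions $v_h^t$ given by
\begin{equation}\label{e-scheme}
v_h^t=W\lambda^t,\qquad \lambda_i^0=\min_X(\phi-w_i),\qquad \lambda^{t+\dt}=F(\lambda^t).
\end{equation}

The maps $W$, $F$, $S^t$ and $\scal{z_j}{\cdot}$ preserve the order and commute with the addition of constants. Hence, as is classical~\cite{ct}, they are \emph{nonexpansive} in the sup-norm: each of them preserves inequalities of the form $v-\varepsilon\leq\tilde v\leq v+\varepsilon$.

\section{Error analysis}\label{s-error}
Throughout this section we work under the hypotheses of the theorem of~\cite{agl04}. The last of them is unnumbered there.
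\begin{itemize}
\item[(H1)] Each $S^t$ sends $\frac1c$-semiconvex functions to $\frac1c$-semiconvex functions.
\item[(H2)] $|f|\leq M_f$, and $f(\cdot,u)$ is $L_f$-Lipschitz for every $u\in U$.
\item[(H3)] $|\ell|\leq M_\ell$, and $\ell(\cdot,u)$ is $L_\ell$-Lipschitz for every $u\in U$.
\item[(H4)] $\phi$ is $L_\phi$-Lipschitz.
\item[(H5)] For every $t>0$, $v^t$ is $L$-Lipschitz and $\frac1c$-semiconvex.
\end{itemize}
Since $v^t$ is finite, some trajectory is issued from every point, and so $\|v^t-\phi\|_\infty\leq(M_\ell+L_\phi M_f)t$. Letting $t\to0$, we see that (H5) also holds for $v^0=\phi$.

On $X$ we have $|w_i'|\leq G:=L+2b/c$. Our estimates involve the constants
\[
\kappa=L_\ell+GL_f+\frac{M_f}{c},\qquad C_1=5\kappa M_f+\frac{c\kappa^2}{2},\qquad C_2=L+G.
\]

The first lemma compares $B$ with the exact stiffness matrix.
\begin{lem}\label{l-time}
If $2M_f\dt\leq b$, then $\big|\scal{z_j}{S^{\dt}w_i}-B_{ji}\big|\leq C_1(\dt)^2$ for all $i,j$.
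\end{lem}
\begin{proof}
Write $\xi=\xi_{ji}$, $d=M_f\dt$, and
\[
r(x,u)=\ell(x,u)+w_i'(x)f(x,u),\qquad g(x)=\sup_{u\in U}r(x,u)=H(x,w_i'(x)).
\]
Both $r$ and $g$ are $\kappa$-Lipschitz in $x$. By the chain rule, $\psi:=S^{\dt}w_i-w_i$ satisfies
\[
\psi(x)=\sup\int_0^{\dt}r(x(s),u(s))\,ds,
\]
the supremum being over the trajectories issued from $x$. These stay within $d$ of $x$. Moreover, if $|x|\leq b-d$, every constant control yields a trajectory. Thus
\begin{equation}\label{e-psi}
\psi\leq\dt\,(g+\kappa d)\ \text{ on }X,\qquad \psi\geq\dt\,(g-\kappa d)\ \text{ on }[-b+d,b-d].
\end{equation}

\emph{Lower bound.} Since $w_i(x)+x^2/(2c)$ is affine, (H1) shows that $\psi$ is convex. Take $e=\pm d$ with $e\xi\leq0$. As $2d\leq b$, we have $|\xi+e|\leq b-d$ and $\xi+2e\in X$, whence
\begin{align*}
\psi(\xi)&\geq2\psi(\xi+e)-\psi(\xi+2e)\\
&\geq\dt\,\big(2g(\xi+e)-g(\xi+2e)-3\kappa d\big)\geq\dt\,\big(g(\xi)-5\kappa d\big).
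\end{align*}
Adding $z_j(\xi)+w_i(\xi)=\scal{z_j}{w_i}$ gives $\scal{z_j}{S^{\dt}w_i}\geq B_{ji}-5\kappa M_f(\dt)^2$.

\emph{Upper bound.} The function $z_j(x)+w_i(x)+(x-\xi)^2/(2c)$ is concave and has the same one-sided derivatives at $\xi$ as $z_j+w_i$, so it too is maximal at $\xi$. Together with~\eqref{e-psi}, this gives, for $x\in X$ and $\rho=|x-\xi|$,
\begin{align*}
z_j(x)+S^{\dt}w_i(x)&\leq\scal{z_j}{w_i}-\frac{\rho^2}{2c}+\dt\,\big(g(\xi)+\kappa\rho+\kappa d\big)\\
&\leq B_{ji}+\Big(\frac{c\kappa^2}{2}+\kappa M_f\Big)(\dt)^2,
\end{align*}
where the last step is a maximization over $\rho$.
\end{proof}

The second lemma recovers a function from its coefficients, and the coefficients from the scalar products with the test functions.
\begin{lem}\label{l-space}
Let $v:X\to\R$ be $L$-Lipschitz and $\frac1c$-semiconvex, and let $\mu_i=\min_X(v-w_i)$. Then
\begin{subequations}
\begin{gather}
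0\leq v-W\mu\leq C_2\dx,\label{e-rec}\\
0\leq\min_j\big(\scal{z_j}{v}-\scal{z_j}{w_i}\big)-\mu_i\leq C_2\dx\quad\text{for all }i.\label{e-coef}
\end{gather}
\end{subequations}
\end{lem}
\begin{proof}
Both lower bounds follow from $v\geq w_i+\mu_i$.

For~\eqref{e-rec}, let $p\in[-L,L]$ be a one-sided derivative of $v$ at a point $x\in X$, and let $\hat x=x+cp\in\hat X$. The convex function $y\mapsto v(y)+(y-\hat x)^2/(2c)$ has a zero one-sided derivative at $x$, so it is minimal there. Choose $i$ with $|\hat x_i-\hat x|\leq\dx$. Then $v-w_i$ differs from this function by an affine function whose slope is at most $\dx/c$ in absolute value. Hence $v(x)-w_i(x)\leq\mu_i+2b\dx/c\leq\mu_i+C_2\dx$.

For~\eqref{e-coef}, choose $y_j$ within $\dx$ of a minimizer of the $C_2$-Lipschitz function $v-w_i$. Since $A\geq L$, we have $\scal{z_j}{v}=v(y_j)$, while $\scal{z_j}{w_i}\geq w_i(y_j)$. So $\scal{z_j}{v}-\scal{z_j}{w_i}\leq(v-w_i)(y_j)\leq\mu_i+C_2\dx$.
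\end{proof}

\begin{thm}\label{t-main}
Let $X=[-b,b]$ and assume \textup{(H1)--(H5)}. Let $v_h^t$ be given by~\eqref{e-scheme}, with the finite elements and test functions of Definition~\ref{d-elements}, where $A\geq L$. If $2M_f\dt\leq b$, then, for every $\dx>0$,
\[
\|v_h^T-v^T\|_\infty\leq T\Big(C_1\dt+3C_2\frac{\dx}{\dt}\Big)\leq K\Big(\sqrt{\dt}+\frac{\dx}{\dt}\Big),
\]
where $K=T\max(C_1\sqrt T,3C_2)$.
\end{thm}
\begin{proof}
Let $\mu_i^t=\min_X(v^t-w_i)$. Exchanging suprema, we get
\[
\max_k\big(\scal{z_j}{S^{\dt}w_k}+\mu_k^t\big)=\scal{z_j}{S^{\dt}W\mu^t}.
\]
Apply Lemma~\ref{l-time} on the left. On the right, apply~\eqref{e-rec} to $v^t$, and use nonexpansiveness and $S^{\dt}v^t=v^{t+\dt}$. This yields
\[
\Big|\max_k(B_{jk}+\mu_k^t)-\scal{z_j}{v^{t+\dt}}\Big|\leq C_1(\dt)^2+C_2\dx.
\]
Subtract $\scal{z_j}{w_i}$ from both terms, minimize each over $j$, and apply~\eqref{e-coef} to $v^{t+\dt}$:
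\[
\|F(\mu^t)-\mu^{t+\dt}\|_\infty\leq\varepsilon:=C_1(\dt)^2+2C_2\dx.
\]
Since $F$ is nonexpansive and $\lambda^0=\mu^0$, induction gives $\|\lambda^T-\mu^T\|_\infty\leq N\varepsilon$. Finally, by~\eqref{e-rec},
\[
\|v_h^T-v^T\|_\infty\leq\|W\lambda^T-W\mu^T\|_\infty+\|W\mu^T-v^T\|_\infty\leq N\varepsilon+C_2\dx.
\]
Both inequalities of the theorem follow, since $N=T/\dt\geq1$.
\end{proof}

\section{Comparison with the analysis of Akian, Gaubert and Lakhoua}\label{s-comp}
The proof outlined in~\cite{agl04} and carried out in~\cite{agl08} uses residuation to write the ideal scheme as $S^{\dt}$ followed by a projector, and factors this projector into a max-plus and a min-plus one. An analogue of C\'ea's lemma, extended to the effective scheme, then leaves four errors to estimate. Two are projection errors. The other two arise in passing from the exact stiffness matrix to $B$ through the intermediate matrix
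\begin{equation}\label{e-inter}
\sup_{x\in X}\big(z_j(x)+w_i(x)+\dt\,H(x,w_i'(x))\big).
\end{equation}

Several of our ingredients come from that analysis. Summing one-step errors by nonexpansiveness is its principle too, and Lemma~\ref{l-space} is a counterpart, for coefficients, of its two projection estimates. The bounds~\eqref{e-psi} are the usual small-time expansion; compare~\cite[Lemma~8]{agl05}.

The proof above is simpler in two respects. First, the induction is on coefficient vectors and runs directly on the effective scheme. This removes the ideal scheme, the projectors, their factorization and the abstract error lemmas. Second, the matrix~\eqref{e-inter} and the separate estimate of its distance to $B$ are replaced by the maximization of $\kappa\dt\,\rho-\rho^2/(2c)$. Using quadratic growth in this way is standard in the perturbation theory of optimization problems, see~\cite{bs}.

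The second change is also what removes the square root. In~\cite[Theorem~22]{agl08}, the order $\dt+\dx/\dt$ is obtained for~\eqref{e-inter}, whose entries may require nonconcave maximization, and the order $\sqrt{\dt}+\dx/\dt$ is obtained for~\eqref{e-B}; see also~\cite[Remark~10]{agl05}. Under (H1)--(H5), Theorem~\ref{t-main} gives the better order for the cheaper matrix. After optimizing $\dt$, the bound is $O((\dx)^{1/2})$ instead of $O((\dx)^{1/3})$. Lakhoua's thesis~\cite{lak07} contains further estimates. We have not consulted it, nor~\cite{lak03}, and we claim no priority over it for this order.

\begin{rem}[The state constraint]
One often assumes that $X$ is invariant under all controls, as in~\cite{gmq}. The theorem of~\cite{agl04} does not, which is why we extrapolate by convexity in Lemma~\ref{l-time}. This is the only use of (H1). If $X$ is invariant, both bounds in~\eqref{e-psi} hold on all of $X$, and Theorem~\ref{t-main} is valid without (H1). With neither assumption, Lemma~\ref{l-time} fails. Indeed, take $U=[-1,1]$, $f(x,u)=u$, $\ell=0$, $\phi=0$, and a grid with $y_j=b<\hat x_i$. Then $\scal{z_j}{S^{\dt}w_i}=w_i(b)$, whereas $B_{ji}=w_i(b)+\dt\,(\hat x_i-b)/c$.
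\end{rem}

\begin{rem}[Higher dimension]
The brevity of the proof is not due to the dimension. Let $X\subset\R^n$ be compact and convex, of diameter $D$, and suppose that it contains the Euclidean ball of radius $b$ about $0$. Let $\hat X$ be its closed $cL$-neighbourhood. Take finite families $(\hat x_i)$ in $\hat X$ and $(y_j)$ in $X$ which come within $\dx$ of every point of these sets. Read absolute values as Euclidean norms, and one-sided derivatives as directional derivatives. Under (H1)--(H5), the proof needs two changes. In Lemma~\ref{l-time}, take $e=-(d/b)\xi$, so that $X$ contains $\xi+2e$ and the ball of radius $d$ about $\xi+e$. In the proof of~\eqref{e-rec}, take $x$ interior to $X$ and $p$ such that $p+x/c$ is a subgradient of $v+|\cdot|^2/(2c)$ at $x$. Then $|p|\leq L$, and the estimate extends to the boundary by continuity. Theorem~\ref{t-main} follows, with $G=L+D/c$ and with $3+2D/b$ in place of $5$ in $C_1$.
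\end{rem}

\end{document}
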